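# Hesitant crowds can eradicate a disease without being evolutionarily stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SIS vaccination game of Singh, Agarwal, Shubham and Kavitha, agents who follow the crowd can eradicate a disease, but their response can be invaded by mutants who never vaccinate. We ask what happens after the invasion. We let attitudes spread by imitation in the growing stochastic population, assuming that the resident response is eradicating and that vaccination is worthwhile during an unchecked epidemic. With probability tending to one as the initial size $N_0$ grows, an explicit number $m$ governs the outcome. If $m<1$, or if the willing agents accept every offer, the infected fraction stays bounded away from zero forever. If $m>1$, and the mutants are initially rare or the vaccine is new, the epidemic comes in waves, each about $m$ times as long as the last. Above an explicit population growth rate the waves never end. Below it, one class of agents dies out at a time of order $\log N_0$. On an open set of parameters this class is the infected one, and making the agents more eager can destroy the eradication. On another open set, the probability of eradication has limit inferior $0$ and limit superior $1$.

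## 1 Introduction

A successful vaccination campaign removes the reason to take part in it. This is the classical obstacle to eradication by voluntary vaccination [2,3]. Singh, Agarwal, Shubham and Kavitha [1] meet it in a stochastic SIS model with a growing population, whose agents gain confidence in a new vaccine by watching others take it. Some of these responses eradicate the disease, but none of those is stable against mutants. Over a whole range of parameters they find no stable response at all.

Instability says that the mutants gain at first. It does not say that the disease survives. *We follow the population after the invasion, and ask whether the disease is eradicated all the same.*

We use imitation dynamics, as in Bauch [4]. Those models show damped or sustained oscillations; see [5] for the case of fast imitation. Elimination is known to be possible when a social norm [6] or a complex contagion [7] makes a disease-free state with high uptake stable. We have no such state, because mutants gain whenever infection is rare. Our mechanism is a delay. Once vaccinated people have become rare, agents who follow the crowd need a long time to restart vaccination. Meanwhile the epidemic makes the mutants rare, so the next campaign lasts long.

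The result is a heteroclinic cycle. Its lengthening passages and non-convergent time averages are classical for ODEs [8,9]. May and Leonard [8] remarked that a finite population must eventually lose a species, and [10] studies this for populations with a carrying capacity. Growing populations are known to converge to interior attractors with positive probability [11,12]. Here growth competes with the deepening troughs of a boundary cycle, and we locate the threshold between the two. We borrow average Lyapunov functions from [13], and piecewise linear approximations of log-counts from [14,15]. The distinction between a vanishing infected fraction and a vanishing infected number also appears in [16].

Under the assumptions of Section 2, Theorem 1 gives persistence when $m<1$. Theorems 2 and 3 treat $m>1$ for rare mutants or a new vaccine, apart from one borderline growth rate. Two consequences stand out.

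- *For fast diseases with reproduction number in $(1,3)$ and no excess deaths, under the imitate-the-better rule, hesitant agents eradicate the disease while more eager agents do not* (Corollary 2).
- *For some parameters, eradication is nearly certain for some large initial populations and nearly impossible for others with the same initial fractions* (Corollary 1).

## 2 Problem description and background

We keep the epidemic of [1]. The population $N=S+I+V$ consists of susceptible, infected and vaccinated individuals, with fractions $\phi,\theta,\psi$. Infections occur at rate $\lambda IS/N$, and susceptibles are born at rate $bN$. Each infected individual becomes susceptible at rate $r$. Everyone dies at rate $d$, and the infected die at an additional rate $d_e$. Each susceptible is offered the vaccine at rate $\nu$. Put $\rho=\lambda/(r+b+d_e)$ and $\mu=b/\nu$.

### 2.1 Responses towards vaccination

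A willing agent accepts an offer with probability $q(\psi)=\psi Q(\psi)$. We consider the two *crowd responses* of [1]:

- **Follow-the-crowd (FC):** $q=\min\{1,\beta\psi\}$.
- **Free-riding (FR):** $q=\min\{1,\beta\psi(1-\psi)\}$.

In both cases $Q$ is Lipschitz and non-increasing, with $Q(0)=\beta$. For comparison we also use the **static** response $q\equiv1$.

In [1], accepting with probability $q$ costs $qh$ more than refusing, where
$$h(\theta,\psi)=c_{v_1}+\min\{\bar c_{v_2},c_{v_2}/\psi\}-\frac{\lambda\theta}{\lambda\theta+\nu}\,(c_{I_1}+c_{I_2}d_e\theta).$$
The cost constants are positive. Hence $h$ is Lipschitz and $h(0,\psi)>0$.

### 2.2 Evolution after an invasion

There are $W$ willing agents and $U=N-W$ mutants, who never vaccinate. Let $x=W/N$. As in the mixed policies of [1], an offer is accepted with probability $xq(\psi)$. Each newborn, and each individual who dies, is willing with probability $x$.

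Our one addition is imitation. Let $F(\theta,\psi)=f(-h(\theta,\psi))$. Then $W$ moves to $W\pm1$ at rate $Nx(1-x)F^{\pm}$, where $F^\pm$ are the positive and negative parts. We require $f$ to be locally bounded and locally Lipschitz away from $0$, and $f(y)$ to have the sign of $y$. Two standard rules qualify:

- The rule $f(y)=\kappa y$ compares the costs of being vaccinated and unvaccinated, as in [4].
- The *imitate-the-better* rule $f(y)=\kappa\,\mathrm{sign}(y)$ [13] copies the cheaper of the two policies.

The infected fraction without vaccination is $\theta^N=a/(\lambda-d_e)$, where $a=\lambda-r-b-d_e$. We assume throughout:

**A.1** $r,d>0$, $d_e\ge0$, $b>d+d_e$ and $\rho>1$.

**A.2** The response is eradicating: $Q(1-1/\rho)>\mu\rho$. This means $\mu\rho<\mu+1$, together with $\beta>\mu\rho$ for FC agents or $\beta>\mu\rho^2$ for FR agents.

**A.3** Vaccination is worthwhile in an unchecked epidemic: $h(\theta^N,0)<0$.

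For $d_e=0$, these parameters lie in the range where [1, Theorem 5] finds no stable response.

Let $\Upsilon=(\theta,\psi,x)$. As $N_0=N(0)\to\infty$, we assume that $\Upsilon(0)\to(\theta_0,\psi_0,x_0)$, with $\theta_0,\psi_0>0$ and $0<x_0<1$. We write *whp* for "with probability tending to one as $N_0\to\infty$".

## 3 Dynamics and the cycle of waves

The drift of $\Upsilon$ is, up to $O(1/N)$, the field $g=(\theta A,\ \psi G,\ x(1-x)F)$, where
$$A=a-(\lambda-d_e)\theta-\lambda\psi,\qquad G=\nu xQ(\psi)\phi-b+d_e\theta .$$
The log-odds $z=\log(W/U)$ has drift $F$. The counts $(X_0,\dots,X_4)=(N,I,W,V,U)$ have per capita growth rates
$$\gamma_0=b-d-d_e\theta,\quad \gamma_1=\gamma_0+A,\quad \gamma_2=\gamma_0+(1-x)F,\quad \gamma_3=\gamma_0+G,\quad \gamma_4=\gamma_0-xF .$$
We call $X_1,\dots,X_4$ the *classes*. Under a crowd response, a class that reaches zero stays there. Let $\tau_*$ be the first time this happens.

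By A.2, the equation $\nu Q(\psi)(1-\psi)=b$ has a unique root $\hat\psi$, and $\hat\psi>1-1/\rho$. For a crowd response define
$$a'=\lambda\hat\psi-a,\qquad b'=b-d_e\theta^N,\qquad c=\beta\nu(1-\theta^N)-b',$$
$$\kappa_1=-F(0,\hat\psi),\qquad \kappa_2=-F(0,0),\qquad \kappa_3=F(\theta^N,0).$$
All six numbers are positive (for $c$, see Lemma 3). A *wave* visits the four equilibria of Table 1 in order.

| $i$ | Stage | State $E_i$ | $(A,G,F)$ at $E_i$ | Length $s_i$ | Class $X_i$ | Depth $u_i$ |
|---|---|---|---|---|---|---|
| 1 | protection | $(0,\hat\psi,1)$ | $(-a',0,-\kappa_1)$ | $1$ | $I$ | $a'$ |
| 2 | complacency | $(0,0,0)$ | $(a,-b,-\kappa_2)$ | $a'/a$ | $W$ | $\kappa_2s_2$ |
| 3 | outbreak | $(\theta^N,0,0)$ | $(0,-b',\kappa_3)$ | $\kappa_2s_2/\kappa_3$ | $V$ | $cs_4$ |
| 4 | waiting for the crowd | $(\theta^N,0,1)$ | $(0,c,\kappa_3)$ | $(bs_2+b's_3)/c$ | $U$ | $\kappa_3s_4$ |

*Table 1. One wave, in units of the length of its first stage. The log-fraction of class $X_i$ reaches its minimum $-u_i$ at the end of stage $i$.*

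Each stage lasts until a rare class has recovered. In particular, the next protection stage has length
$$m=\frac{\kappa_3s_4}{\kappa_1}=\frac{a'(b\kappa_3+b'\kappa_2)}{a\,c\,\kappa_1}.$$

Suppose that $m>1$. Let $\mathcal E$ be the step function on $[0,\infty)$ that takes the values $E_1,\dots,E_4$ on consecutive intervals of lengths $s_1m^n,\dots,s_4m^n$, for $n=0,1,\dots$. Population growth offsets the depth of the troughs. We measure the balance by the *deficits*
$$D_j=u_j-\Gamma_0-\sum_{i\le j}\gamma_0(E_i)s_i,\qquad\text{where}\quad \Gamma_0=\frac1{m-1}\sum_{i=1}^4\gamma_0(E_i)s_i .$$
The field $g$ and the number $m$ do not depend on $d$. Each $D_j$ is affine and increasing in $d$. Thus $\max_jD_j=0$ defines a critical value of the growth rate $b-d$.

## 4 Limit behaviour after the invasion

All proofs are in the appendices.

**Theorem 1 [Persistence].** *Suppose that the response is static, or that it is a crowd response with $m<1$. Then there is $\delta>0$, depending on the parameters and the limiting initial fractions, such that whp $\theta(t)\ge\delta$ for all $t\ge0$.*

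For $m>1$ we need one more assumption. Fix $\sigma>0$.

**B.** $\theta_0,x_0>\sigma$, and
$$L:=\log\frac1{1-x_0}+\frac{\kappa_3}{c}\log\frac1{\psi_0}\ \ge\ \bar L,$$
where $\bar L$ is a large constant depending only on the parameters and $\sigma$.

This holds when the mutants are rare, which is the situation tested by evolutionary stability. It also holds when the vaccine is new, so that $\psi_0$ is small.

**Theorem 2 [Endless waves].** *Consider a crowd response with $m>1$ and $\max_jD_j<0$, and assume B. Then whp no class ever dies out, and for some random $\ell>0$,*
$$\int_0^t|\Upsilon(u)-\mathcal E(u/\ell)|\,du=O(\log^2t)\qquad(t\to\infty).$$
*In particular, $t^{-1}\int_0^t\theta$ does not converge. Its limit inferior and limit superior are*
$$\frac{\theta^N(s_3+s_4)}{m(s_1+s_2)+s_3+s_4}\qquad\text{and}\qquad\frac{\theta^N(s_3+s_4)}{s_1+s_2+s_3+s_4}.$$

When some deficit is positive, the waves end in one of three ways:

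- **Eradication:** $I(\tau_*)=0$, and $\Upsilon(t)\to(0,0,0)$.
- **Collapse:** $W(\tau_*)=0$ or $V(\tau_*)=0$, and $(\theta(t),\psi(t))\to(\theta^N,0)$.
- **Repulsion:** $U(\tau_*)=0$, after which the process is that of [1].

Label the entries of the list
$$D_1,\ \ \max\{D_2,D_3\},\ \ D_4,\ \ mD_1,\ \ m\max\{D_2,D_3\},\ \ mD_4,\ \ m^2D_1,\ \dots$$
cyclically by eradication, collapse and repulsion. Put $H=\kappa_1L^{-1}\log N_0$. Call an entry *$\varepsilon$-critical* if it exceeds $(1-\varepsilon)H$ and no earlier entry exceeds $(1+\varepsilon)H$. Apart from near ties, the only such entry is the first one above $H$.

**Theorem 3 [End of the waves].** *Consider a crowd response with $m>1$ and $\max_jD_j>0$. Let $\varepsilon\in(0,1)$, and assume B with $\bar L$ depending also on $\varepsilon$. There are constants $\eta,K>0$ such that whp*
$$\eta\log N_0\le\tau_*\le K\log N_0,$$
*and the outcome is the label of an $\varepsilon$-critical entry.*

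## 5 Eradication by hesitant agents

Let $p(N_0)$ be the probability that $I(t)=0$ for some $t$.

**Corollary 1 [Probability of eradication].** *Consider a crowd response with $m>1$, and assume B.*

*(i) If $D_1>\max\{0,D_2,D_3,D_4\}$, then $p(N_0)\to1$.*

*(ii) If $0<D_1<\max\{D_2,D_3\}$ and $\max\{D_2,D_3,D_4\}<mD_1$, then $\liminf p(N_0)=0$ and $\limsup p(N_0)=1$.*

**Corollary 2 [The hesitancy window].** *Consider FC agents with $d_e=0$ and the imitate-the-better rule. Fix $\rho\in(1,3)$ and $b,d,\nu,\kappa$, and let $\lambda=\rho(r+b)$. There is $\beta_c>\mu\rho$, depending only on $\rho$ and $\mu$, with the following properties.*

*(i) If $\mu\rho<\beta<\beta_c$ and $r$ is large enough, then $p(N_0)\to1$ under B.*

*(ii) If $\beta>\beta_c$, or if the response is static, then $p(N_0)\to0$.*

*For $\beta\le1$, the window in (i) is $\ b\rho<\beta\nu<2b\rho/(\rho-1)$.*

**Key observations.**

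- In an eradication outcome, vaccination is eventually abandoned as well. The limit is the one that [1] obtains for a self-eradicating disease, although here $\rho>1$.
- The last formula shows that *a larger vaccine supply can prevent eradication*. The paper [1] finds that abundance is harmful because it lowers the perceived risk. Here the cause is different: it shortens the wait for the crowd.

**Numerical example.** Take FC agents with $\beta=1$, $b=1$, $\nu=3$, $r=2.6$, $\lambda=5.4$ and $d_e=0$. Use the imitate-the-better rule with $\kappa=1/2$. Assumption A.3 reads $c_{v_1}+\bar c_{v_2}<3c_{I_1}/8$. Direct substitution gives $(s_i)=(1,1,1,2)$ and $m=2$. With $\gamma=1-d$,
$$(D_1,D_2,D_3,D_4)=(1.8-6\gamma,\ \ 0.5-7\gamma,\ \ 2-8\gamma,\ \ 1-10\gamma).$$

| Death rate | Behaviour under B |
|---|---|
| $0<d<0.7$ | whp endless waves, with average prevalence oscillating between $1/7$ and $1/5$ |
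| $0.7<d<0.9$ | $p(N_0)\to1$ |
| $0.9<d<1$ | $\liminf p(N_0)=0$ and $\limsup p(N_0)=1$ |

*Table 2. Three behaviours with the same limiting ODE.*

Here $\beta_c=7/4$. Raising $\beta$ from $1$ to $2$ gives $m=5/6$, and the disease then persists whp for every $d\in(0,1)$.

## 6 Conclusions

Evolutionary instability of an eradicating response does not by itself save the disease. The outcome depends on whether successive waves lengthen and, if they do, on whether the population outgrows their troughs. The first question is answered by $m$, and the second by the deficits, which the limiting ODE does not determine.

We have not treated the borderline cases $m=1$ and $\max_jD_j=0$, nor initial states outside B when $m>1$. We have also not treated the vigilant agents of [1]. Finally, our rules keep imitation active when few people are vaccinated. A rule whose speed is proportional to $q(\psi)h$ does not, and our theorems do not apply to it.

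## Appendix A: Noise related proofs

Below, $C$ and $\alpha$ denote large and small positive constants that depend only on the parameters and $\sigma$. Constants $C'$ may also depend on the limiting initial fractions. We take $N_0$ large, and put $\underline\gamma=b-d-d_e>0$. For the static response, the index $j=3$ is omitted throughout.

Each $X_j$ jumps by $\pm1$ and has drift $\gamma_jX_j$. Its total jump rate is at most $CX_j$, and its downward rate is at least $dX_j$. Define
$$R_j(t)=\log\frac{X_j(t)\vee1}{X_j(0)}-\int_0^t\gamma_j\mathbf 1_{\{X_j\ge1\}}\,du,\qquad R_\Upsilon(t)=\Upsilon(t)-\Upsilon(0)-\int_0^tg\,du .$$
For an interval $J$, let $\|R\|_J$ be the sum over integers $k$ of the oscillation of $R$ on $J\cap[k,k+1]$. We omit $J$ when $J=[0,\infty)$. Put
$$B(t)=1+\sum_j\|R_j\|_{[0,t]} .$$
Before $\tau_*$, the increments of $\log\theta$, $\log\psi$ and $z$ are the integrals of $A$, $G$ and $F$, up to remainders of norm at most $B(t)$ on $[0,t]$. Jumps of $z$ are at most $\log4$.

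Define the *barrier* $\chi(t)=(1+t)^4\log N_0$, and let $dR_j^*=\mathbf 1_{\{X_j(t-)\ge\chi(t)\}}\,dR_j$. Define $R^*_\Upsilon$ in the same way, using $N$.

**Lemma 1.** *(i) The event $\mathcal G=\{\|R_\Upsilon^*\|+\sum_j\|R_j^*\|\le(\log N_0)^{-1/4}\}$ holds whp.*

*(ii) $\mathbb E B(T)/T\to0$ as $T\to\infty$, uniformly in the initial state.*

**Proof.** By Dynkin's formula, $R_j$ is a martingale plus an absolutely continuous term. The derivative of that term, and the rate of the predictable quadratic variation, are both at most $C\mathbf 1_{\{X_j\ge1\}}/X_j$. The same holds for $R_\Upsilon$, with $N$ in place of $X_j$, while $N\ge2$.

By Doob's inequality, each starred remainder has expected oscillation at most $C\chi(k)^{-1/2}$ on $[k,k+1]$. Summing over $k$ and using Markov's inequality gives (i).

For (ii), let $\vartheta=d/(2C)<1$, where $CX_j$ bounds the jump rate. The generator applied to $\vartheta^{X_j}$ is at least $\frac d2(1-\vartheta)X_j\vartheta^{X_j-1}$. Since $\vartheta^{X_j}\le1$, the expected total time that $X_j$ spends in $\{1,\dots,M\}$ is at most a constant $C_M$. Put
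$$v_k=\mathbb E\int_k^{k+1}\mathbf 1_{\{X_j\ge1\}}X_j^{-1}\,du .$$
Then $\sum_{k\le T}v_k\le C_M+(T+1)/M$ for every $M$, so this sum is $o(T)$. By Doob's inequality and Cauchy–Schwarz, $\mathbb E\|R_j\|_{[0,T]}\le C\sum_{k\le T}\sqrt{v_k}=o(T)$. ∎

We work on $\mathcal G$ from now on. Until $N$ falls below the barrier,
$$N(t)\ge N(s)e^{\underline\gamma(t-s)-1}\qquad(s\le t).\tag{1}$$
This bound keeps $N$ above the barrier. So (1) always holds, and $R_0=R_0^*$, $R_\Upsilon=R_\Upsilon^*$.

Let $\zeta$ be the first time a class falls below the barrier. Up to $\zeta$ we have $R_j=R_j^*$, and hence $\log X_j(t)\ge\log N_0-C'-Ct$. Therefore, for a constant $\eta>0$,
$$B(\zeta)\le2,\qquad \zeta\ge\eta\log N_0,\qquad\text{and}\quad \zeta<\tau_*\ \text{ if }\zeta<\infty.\tag{2}$$

**Lemma 2.** *Let $\xi:[s,t]\to(0,1]$ satisfy $d\log\xi=v\,du+dR$, where $\|R\|_{[s,t]}\le B$ and $B\ge1$. Let $\Phi$ be Lipschitz on $[0,1]$, with $\Phi(y)(\xi^*-y)\ge\alpha(y-\xi^*)^2$ for some $\xi^*\in(0,1)$. Let $p\ge0$ be integrable.*

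*(i) If $v\le\Phi(\xi)+p$, then $\ \alpha\int_s^t(\xi-\xi^*)^+\le\int_s^tp+CB$.*

*(ii) If $v\ge\Phi(\xi)-p$, then $\ \log\frac1{\xi(t)}+\alpha\int_s^t(\xi^*-\xi)^+\le\log\frac1{\xi(s)}+\int_s^tp+CB$.*

*Here $C$ depends only on $\Phi$, $\alpha$ and $\xi^*$.*

**Proof.** Let $\bar R$ interpolate $R$ linearly at $s$, $t$ and the integers between them. Both $\int|\bar R'|$ and $\int|R-\bar R|$ are at most $B$. The function $w=\log(\xi/\xi^*)-R+\bar R$ is absolutely continuous, and equals $\log(\xi/\xi^*)$ at $s$ and $t$. Put $\tilde\xi=\min\{1,\xi^*e^w\}$, so that $|\tilde\xi-\xi|\le|R-\bar R|$.

In case (i), almost everywhere,
$$(w^+)'\le-\alpha(\tilde\xi-\xi^*)^++p+C|R-\bar R|+|\bar R'| .$$
Integrate, using $w^+(s)\le\log(1/\xi^*)$. For (ii), argue in the same way with $w^-$. ∎

## Appendix B: Wave related proofs

Put
$$\Phi_I(\theta)=(\lambda-d_e)(\theta^N-\theta),\qquad \Phi_V(\psi)=\nu Q(\psi)(1-\psi)-b,\qquad \bar\Phi(\psi)=\nu Q(\psi\wedge\hat\psi)(1-\psi)-b .$$
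For a crowd response, all three satisfy the hypothesis on $\Phi$ in Lemma 2. For the last two this follows from the monotonicity of $Q$, with $\xi^*=\hat\psi$.

**Lemma 3.** *For each of the three responses (with $\psi>0$ in the static case), $G\le\bar\Phi(\psi)$. Moreover, there are $k>0$ and $x_*\in(0,1)$ such that*
$$G-kA\ge\alpha-C(\psi-\hat\psi)^+\qquad\text{whenever }x\ge x_* .$$
*For a crowd response, evaluating at $E_4$ gives $c>0$.*

**Proof.** We have $\nu Q(\hat\psi)=b/(1-\hat\psi)>b\rho>d_e$. Hence
$$G\le\nu Q(\psi\wedge\hat\psi)(1-\theta-\psi)-b+d_e\theta\le\bar\Phi(\psi).$$
Choose $k$ with $b/(r+b+d_e)<k<\min\{1,\nu Q(\hat\psi)/\lambda\}$, and let $x_*=k\lambda/(\nu Q(\hat\psi))$. Then
$$G-kA=(\nu xQ(\psi)-k\lambda)\phi+\big[k(r+b+d_e)-b\big]+(1-k)d_e\theta .$$
The bracket is positive. For $x\ge x_*$, the first term is at least $-C(\psi-\hat\psi)^+$. ∎

For the rest of this appendix, consider a crowd response with $\theta_0,x_0>\sigma$. Decreasing $\sigma$, we may assume that $\sigma\le\theta^N/2$ and that $F\le-\kappa_*<0$ when $\theta\le\sigma$. Since $F$ is bounded and $h\ne0$ at each $E_i$,
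$$F\le-\kappa_*+C\theta,\qquad |\Psi(\Upsilon)-\Psi(E_i)|\le C|\Upsilon-E_i|\quad\text{for }\Psi\in\{A,G,F,\gamma_0,\dots,\gamma_4\}.\tag{3}$$

Let $z_*=\log(x_*/(1-x_*))$. A small level $\sigma'\le a/(2\lambda)$ will be fixed in the next proof. An initial stage $0$ lasts until $\psi\ge\sigma'$. After it, each wave consists of four consecutive, possibly empty, stages:

1. until $z\le z_*$;
2. until $\theta\ge\sigma$;
3. until $z\ge0$ or $\psi\ge\sigma'$;
4. until $\psi\ge\sigma'$.

**Lemma 4.** *Let $\tau<\tau_*$ be finite, let $B=B(\tau)$, and cut all stages at $\tau$. Put $E_0=E_4$.*

*(i) Over a stage of type $i$, $\ \int|\Upsilon-E_i|\le CB$.*

*(ii) Stage $0$ lasts at most $C(L+B)$. If it is completed, it ends with $z=L+O(B)$.*

*(iii) Suppose that a wave starts with $z=Z>z_*$. Its stage $i$ lasts $s_iZ/\kappa_1+O(B)$ if it is completed, and at most that long if it is cut. A completed wave ends with $z=mZ+O(B)$.*

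**Proof.** We repeatedly use the following fact. If $0\le\xi\le1$ and $\log\xi(t)\le CB-\alpha|t-t_1|$ on an interval, for some $t_1$, then $\int\xi=O(B)$. Write $[t_-,t_+]$ for the stage under consideration, assumed non-empty.

*Stage 1.* Lemma 2(i), applied with $\bar\Phi$, gives $\int(\psi-\hat\psi)^+\le CB$. Since $\psi(t_-)\ge\sigma'$, Lemma 3 then gives
$$-k\log\theta(t)\ge\log\psi(t)-k\log\theta(t)\ge\alpha(t-t_-)-CB .$$
So $\int\theta\le CB$. By (3) and $z(t_+)\ge z_*-\log4$, we get $z(t)\ge\kappa_*(t_+-t)-CB$. So $\int(1-x)\le CB$. Finally $G\ge\Phi_V(\psi)-C(\theta+1-x)$, and Lemma 2(ii) gives $\int(\hat\psi-\psi)^+\le CB$.

*Stage 2.* Here $z(t)\le z_*+B-\kappa_*(t-t_-)$, so $\int x\le CB$. Since $G\le Cx-(b-d_e)$, it follows that $\int\psi\le CB$. Since $A\ge a/2-\lambda\psi$ and $\theta(t_+)\le1$, we get $\log\theta(t)\le CB-a(t_+-t)/2$. So $\int\theta\le CB$.

*Stages 3, 4 and 0.* Let $J$ be stage $0$, or the union of stages 3 and 4 of a wave. It starts with $\theta\ge\sigma$, and $\psi<\sigma'$ before its end. Thus $A\ge a/2-(\lambda-d_e)\theta$ on $J$, and Lemma 2(ii) gives
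$$\log(1/\theta)\le CB\quad\text{on }J,\text{ including its right end.}\tag{4}$$
Now apply both parts of Lemma 2 to $A=\Phi_I(\theta)-\lambda\psi$. For $[s,t]\subset J$,
$$\int_s^t|\theta-\theta^N|\le CB+C\int_s^t\psi .\tag{5}$$
The constants in (4) and (5) do not depend on $\sigma'$. By (3) and (5), we can fix $\sigma'$ so small that, for $[s,t]\subset J$,
$$z(t)-z(s)\ge\tfrac{\kappa_3}2(t-s)-CB,\qquad \log\frac{\psi(t)}{\psi(s)}\ge\tfrac c2(t-s)-C\int_s^t(1-x)-CB .$$

In stage 3 we have $z(t_+)\le\log4$. The first inequality gives $\int x\le CB$, and then $\int\psi\le CB$ as in stage 2. In stages 4 and 0 we have $z(t_-)\ge\log\sigma$. The first inequality gives $\int(1-x)\le CB$, and then the second gives $\int\psi\le CB$. Together with (5), this proves (i).

*Lengths.* By (i) and (3), a stage of type $i$ and length $T_i$ changes $(\log\theta,\log\psi,z)$ by $T_i\,(A,G,F)(E_i)+O(B)$. For a completed stage $0$ this gives $cT_0=\log(1/\psi_0)+O(B)$. The final value of $z$ is $z(0)+\kappa_3T_0+O(B)=L+O(B)$.

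A wave starts with $\log\theta=O(B)$, by (4), and with $\log\psi=O(1)$. Stage 1 ends with $z=O(1)$, stage 2 with $\log\theta=O(1)$, and stage 4 with $\log\psi=O(1)$.

Stage 3 ends with $z=O(B)$. Indeed, it starts with $z\le CB$, which settles the case where it ends with $z\ge0$. Otherwise it ends with $\psi\ge\sigma'$. Then $bT_2+b'T_3=O(B)$, so $z$ has changed by only $O(B)$ since the end of stage 1.

Therefore, up to errors $O(B)$,
$$\kappa_1T_1=Z,\qquad aT_2=a'T_1,\qquad \kappa_3T_3=\kappa_2T_2,\qquad cT_4=bT_2+b'T_3 .$$
The wave ends with $z=\kappa_3T_4+O(B)$. For a cut stage the stopping level has not been reached, so the corresponding equality becomes an upper bound on its length. This proves (ii) and (iii). ∎

For $m>1$, define the piecewise linear functions
$$y_j(s)=-\kappa_1\mathbf 1_{\{j=4\}}+\int_0^s\gamma_j(\mathcal E(u))\,du .$$
In each wave of $\mathcal E$, the *window* of a class is stage 1 for $I$, stage 2 for $W$, stages 2–3 for $V$, and stage 4 for $U$. Table 1 gives the following facts for $1\le j\le4$.

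- **(W1)** Outside its windows, $y_j$ has slope at least $\underline\gamma$. On each window it is affine.
- **(W2)** At the start of its window in wave $n$, $\ y_j=y_0\ge(m^n-1)\Gamma_0\ge0$.
- **(W3)** At the end of that window, $\ y_j=-m^nD_j-\Gamma_0$.

**Lemma 5.** *Assume $m>1$ and B. Let $0<\tau_1\le\tau<\tau_*$ be finite, with $B(\tau_1)\le2$. Suppose that either $\tau=\tau_1$, or $(B(\tau)+L)/\tau_1$ is below a sufficiently small constant. Then there is $\ell$, determined by the path up to $\tau_1$, such that $|\kappa_1\ell-L|\le C$ and, for all $t\le\tau$ and all $j$,*
$$\int_0^t|\Upsilon(u)-\mathcal E(u/\ell)|\,du+\big|\log X_j(t)-\log N_0-\ell y_j(t/\ell)\big|\le C'\Big(\log^2(2+\tau)+B(\tau)\frac{\tau}{\tau_1}\Big).$$
*If $\tau_*=\infty$ and $B(\infty)\le2$, then a single $\ell$ works for all $\tau=\tau_1$.*

**Proof.** If $\tau_1$ lies in stage $0$, then $\tau_1\le CL$. Hence $\tau=\tau_1$, and the claim holds with $\ell=L/\kappa_1$.

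Otherwise, let $Z_n$ be the value of $z$ at the start of wave $n$. Let $n_1$ be the last wave that starts by time $\tau_1$. Lemma 4 gives $Z_0=L+O(1)$, and $Z_{n+1}=mZ_n+O(1)$ for $n<n_1$ as long as $Z_n>z_*$. For large $L$, induction gives $Z_n/m^n=L+O(1)$, so that condition always holds.

Set $\ell=Z_{n_1}/(\kappa_1m^{n_1})$. Then $Z_n=\kappa_1\ell m^n+O(1)$ for $n\le n_1$. Adding up the stage lengths gives $\tau_1\le CZ_{n_1}$.

Write $B=B(\tau)$. Later waves matter only if $\tau>\tau_1$, and then $B/Z_{n_1}$ is small. For each wave $n>n_1$ that starts by time $\tau$, Lemma 4 and induction give
$$Z_n=m^{n-n_1}\big(Z_{n_1}+O(B)\big)\ge\tfrac12m^{n-n_1}Z_{n_1}.$$
Wave $n-1$ has been completed by then, so $m^{n-n_1}\le C\tau/\tau_1$. In all cases, at most $C\log(2+\tau)$ waves start by time $\tau$.

The stage ends in wave $n$ therefore differ from those of $\mathcal E(\cdot/\ell)$ by $O(L+n)$ if $n<n_1$. For $n\ge n_1$ they differ by $O(L+n+Bm^{n-n_1})$. Summing these errors and those of Lemma 4(i) bounds the integral. The bound on $\log X_j$ follows from (3) and the definition of $R_j$.

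For the last claim, take $\ell=\lim_nZ_n/(\kappa_1m^n)$. It satisfies $Z_n=\kappa_1\ell m^n+O(1)$ for all $n$. ∎

## Appendix C: Limit behaviour related proofs

**Proof of Theorem 1.** For weights $p_j\ge0$, let
$$P=p_1\log\theta+p_2\log x+p_3\log\psi+p_4\log(1-x),\qquad \Lambda=\sum_{j=1}^4p_j(\gamma_j-\gamma_0).$$
For a crowd response, the values of $\Lambda$ at $E_1,\dots,E_4$ are
$$p_4\kappa_1-p_1a',\qquad p_1a-p_2\kappa_2-p_3b,\qquad p_2\kappa_3-p_3b',\qquad p_3c-p_4\kappa_3 .$$
Take $p_3=1$. Choose in turn $p_2>b'/\kappa_3$, then $p_1>(b+p_2\kappa_2)/a$, then $p_4>p_1a'/\kappa_1$. The infimum of the resulting values of $p_4$ is $mc/\kappa_3$. Since $m<1$, all four values of $\Lambda$ can be made positive. Also $\Lambda>0$ at $E_5=(0,0,1)$, because $\beta\nu>b$.

For the static response, define $a'$ and the $\kappa_i$ by the same formulas. Take $p_3=0$ and $p_2=1$, and choose $p_1$ and then $p_4$ large. This makes $\Lambda>0$ at $E_1,E_2,E_3$.

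In both cases $\Lambda$ is bounded, and it is continuous at the listed equilibria.

*Claim.* There is $M$ such that the following holds on $\mathcal G$, for $N_0\ge M$. If $P(\Upsilon(s))\le-M$, then $\int_s^t\Lambda\ge1$ for some $t\in[s,s+M]$.

Suppose not, and take counterexamples with $M\to\infty$, shifted so that $s=0$. Since $\|R_\Upsilon\|\to0$ and $g$ is bounded, a subsequence converges locally uniformly to a Lipschitz path. The limit satisfies the first two equations of $\dot\Upsilon=g(\Upsilon)$. It satisfies $|\dot x|\le Cx(1-x)$, and it satisfies the third equation wherever $h\ne0$. It starts in $\{P=-\infty\}$, and each face of this set is invariant. We show that it converges to a listed equilibrium.

- If $x\equiv0$, then $\psi\to0$ exponentially, and the limit is $E_2$ or $E_3$.
- If $\theta\equiv0$ and $x<1$, then $x\to0$ exponentially, and the limit is $E_2$.
- If $x\equiv1$ and $\psi>0$, Lemma 3 shows that $(\psi-\hat\psi)^+$ decays exponentially, and then that $\theta$ does. The limit is $E_1$. For the static response, $x\equiv1$ implies $\psi>0$ at all positive times.
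- In the remaining cases the response is a crowd response and $\psi\equiv0$. Either the path is $E_5$, or $\theta\to\theta^N$ and $x>0$. In the latter case A.3 gives $x\to1$, and the limit is $E_4$.

As $\Lambda$ is bounded, and is at least $\alpha$ near the limit point, $\int_0^t\Lambda>1$ along the subsequence for some fixed large $t$. This contradiction proves the claim.

Enlarge $M$ so that $P(\Upsilon(0))>-M$. Suppose that $P(\Upsilon(t))<-M$ at a finite time $t\le\zeta$. Let $s$ be the supremum of the earlier times at which $P>-M$. Then $P(\Upsilon(s))\ge-M-C$, and $P\le-M$ on $[s,t]$.

Applying the claim repeatedly splits $[s,t]$ into finitely many intervals with $\int\Lambda\ge1$, and a last one of length at most $M$. By (2), $P(\Upsilon(t))\ge-M-CM-C$. So all the fractions that appear in $P$ are bounded below up to $\zeta$. By (1), $\zeta=\infty$. ∎

**Proof of Theorem 2.** By (W1)–(W3) and $\max_jD_j<0$, we have $y_j+\Gamma_0\ge\alpha m^{n-1}$ throughout wave $n\ge1$. Hence $y_j(s)\ge\alpha s-C$ for all $s$.

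If $\zeta<\infty$, then (2) and Lemma 5 with $\tau_1=\tau=\zeta$ give
$$\log X_j(\zeta)\ge\log N_0+\alpha\zeta-C'\log^2(2+\zeta)>\log\chi(\zeta)$$
for every class. This contradicts the definition of $\zeta$. So $\zeta=\infty$, and the last claim of Lemma 5 gives the integral bound.

The first coordinate of $\mathcal E$ is $0$ in stages 1–2 and $\theta^N$ in stages 3–4. Its running average is smallest at the ends of stage 2 and largest at the ends of stage 4. Summing the geometric series gives the two limits. ∎

**Proof of Theorem 3.** *Step 1: the time.* Let $K$ be a large constant. By Lemma 1(ii), whp $B(K\log N_0)=o(\log N_0)$, with a deterministic bound. By (2), we can apply Lemma 5 with $\tau_1=\eta\log N_0$. It gives, uniformly over $t\le K\log N_0$ with $t<\tau_*$,
$$\log X_j(t)=\log N_0+\ell y_j(t/\ell)+o(\log N_0).\tag{6}$$
From now on, stages and windows are those of $\mathcal E(\cdot/\ell)$. Put $H_\ell=\ell^{-1}\log N_0$, so that $H_\ell=H(1+O(1/L))$.

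Take $j$ with $D_j>0$, and the least $n$ with $m^nD_j\ge2H_\ell$. The corresponding window ends by time $C\ell m^n$, which is at most $K\log N_0$ for a suitable $K$. If it ended before $\tau_*$, then (6) and (W3) would give $\log X_j<0$ there, which is impossible. Together with (2), this gives $\eta\log N_0\le\tau_*\le K\log N_0$.

*Step 2: the class.* Let $X_j$ die out at $\tau_*$, so that $X_j(\tau_*-)=1$. By (6),
$$y_j(\tau_*/\ell)=-(1+o(1))H_\ell .$$
By (W1), some window of this class starts before $\tau_*$. Consider the last one, and say that it lies in wave $n$. By (W1)–(W3), $m^nD_j\ge(1-o(1))H_\ell$.

Every earlier entry of the list comes from windows that have ended before $\tau_*$. Since $\log X_{j'}\ge0$ at those ends, (6) and (W3) bound each such entry by $(1+o(1))H_\ell$. For large $L$, the entry belonging to $(n,j)$ is therefore $\varepsilon$-critical.

We also record the position of $\tau_*$. By (W2) and the boundedness of the slopes, it lies at least $\alpha\log N_0$ after the start of the window. By (W1), and because $\log X_j\ge0$ before $\tau_*$, it lies at most $o(\log N_0)$ after the end of the window.

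*Step 3: the aftermath.* Nothing remains to be proved if $j=4$.

Suppose that $j\in\{2,3\}$. In stages 2 and 3, $y_1$ has slope at least $\underline\gamma$, and $y_3-y_0$ has slope at most $-b'$. At the start of stage 2, $\log I\ge0$ and $y_3=y_0$. So Step 2 and (6) give
$$I(\tau_*)\ge N_0^{\alpha},\qquad \psi(\tau_*)\le N_0^{-\alpha}.$$
Nobody is vaccinated after $\tau_*$. By (1), $\psi\to0$ and $\int_{\tau_*}^\infty\psi\le1$.

While $I$ stays above the barrier, the increments of $R_1$ are those of $R_1^*$. Lemma 2(ii), applied with $\Phi_I$, then gives $\theta(t)\ge\theta(\tau_*)/C$. By (1),
$$I(t)\ge N_0^\alpha e^{\underline\gamma(t-\tau_*)}/C>\chi(t).$$
So $I$ stays above the barrier forever, and Lemma 2 gives $\int_{\tau_*}^\infty|\theta-\theta^N|<\infty$. The drift of $\theta$ is bounded, and the oscillations of $R_\Upsilon$ on unit intervals tend to zero. Hence $\theta\to\theta^N$, which is collapse.

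Suppose that $j=1$. In stage 1, $y_4$ has slope at least $\underline\gamma$, so $U(\tau_*)\ge N_0^\alpha$ in the same way. After $\tau_*$ we have $F\le-\kappa_*$, and hence $\gamma_4\ge\gamma_0+\kappa_*x$. Thus $U$ stays above the barrier forever. Since $\log(1-x)\le0$ and its remainder is bounded, $\int^\infty x<\infty$.

The drift of $\psi$ is now at most $\nu x-b\psi$, so $\int^\infty\psi<\infty$ too. As before, $x\to0$ and $\psi\to0$, which is eradication. ∎

**Proof of Corollary 1.** Put $D=\max\{D_2,D_3,D_4\}$.

(i) Choose $\varepsilon$ with $(1+\varepsilon)D<(1-\varepsilon)D_1$. An $\varepsilon$-critical entry of wave $n$ with another label would force both $m^nD>(1-\varepsilon)H$ and $m^nD_1\le(1+\varepsilon)H$. This is impossible, so Theorem 3 gives eradication whp.

(ii) Choose $h_1\in(D/m,D_1)$ and $h_2\in(D_1,\max\{D_2,D_3\})$, and then $\varepsilon$ small. For $i=1,2$, take a sequence $N_0\to\infty$ with $H/m^n\to h_i$ as $n\to\infty$. Entries of waves before $n$ are at most $m^{n-1}D<(1-\varepsilon)H$. So the only $\varepsilon$-critical entry is $m^nD_1$ when $i=1$, and $m^n\max\{D_2,D_3\}$ when $i=2$. Theorem 3 gives $p(N_0)\to1$ along the first sequence and $p(N_0)\to0$ along the second. ∎

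**Proof of Corollary 2.** Here $\kappa_i=\kappa$, $b'=b$, $\theta^N=1-1/\rho$ and $\hat\psi=\min\{1-\mu/\beta,\ 1/(1+\mu)\}$. Therefore
$$m=2\,\frac{\hat\psi/\theta^N-1}{\beta/(\mu\rho)-1},\qquad\text{which equals}\quad\frac{2\mu}{\beta\theta^N}\quad\text{when }\beta\le\mu+1 .$$
As $\beta$ increases from $\mu\rho$, this decreases continuously and strictly from $2/(\rho-1)>1$ to $0$. Let $\beta_c$ be the solution of $m=1$. Theorem 1 gives (ii), and the formula for $m$ gives the stated window.

For (i), the numbers $m$, $s_i$, $u_2,u_3,u_4$ and $\Gamma_0$ do not depend on $r$. On the other hand, $u_1=\rho(r+b)(\hat\psi-\theta^N)\to\infty$ as $r\to\infty$. So $D_1>\max\{0,D_2,D_3,D_4\}$ for large $r$, and Corollary 1(i) applies. ∎

## References

1. V. Singh, K. Agarwal, Shubham, V. Kavitha. Evolutionary vaccination games with premature vaccines to combat ongoing deadly pandemic. arXiv:2109.06008 (2021).
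2. P.-Y. Geoffard, T. Philipson. Disease eradication: private versus public vaccination. *Amer. Econ. Rev.* 87 (1997).
3. C. T. Bauch, D. J. D. Earn. Vaccination and the theory of games. *Proc. Natl. Acad. Sci.* 101 (2004).
4. C. T. Bauch. Imitation dynamics predict vaccinating behaviour. *Proc. R. Soc. B* 272 (2005).
5. R. Della Marca, A. d'Onofrio, M. Sensi, S. Sottile. A geometric analysis of the impact of large but finite switching rates on vaccination evolutionary games. *Nonlinear Anal. Real World Appl.* 75 (2024).
6. T. Oraby, V. Thampi, C. T. Bauch. The influence of social norms on the dynamics of vaccinating behaviour for paediatric infectious diseases. *Proc. R. Soc. B* 281 (2014).
7. M. J. Plank, M. Ryan, L. Chapman, R. I. Hickson, T. House, E. McBryde, J. M. McCaw. How complex behavioural contagion can prevent infectious diseases from becoming endemic. arXiv:2604.10995 (2026).
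8. R. M. May, W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.* 29 (1975).
9. A. Gaunersdorfer. Time averages for heteroclinic attractors. *SIAM J. Appl. Math.* 52 (1992).
10. N. W. Barendregt, P. J. Thomas. Heteroclinic cycling and extinction in May–Leonard models with demographic stochasticity. arXiv:2111.05902 (2021).
11. M. Benaïm, S. J. Schreiber, P. Tarrès. Generalized urn models of evolutionary processes. *Ann. Appl. Probab.* 14 (2004).
12. M. Faure, S. J. Schreiber. Convergence of generalized urn models to non-equilibrium attractors. arXiv:1409.6122 (2014).
13. J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics.* Cambridge University Press (1998).
14. R. Durrett, J. Mayberry. Traveling waves of selective sweeps. *Ann. Appl. Probab.* 21 (2011).
15. N. Champagnat, S. Méléard, V. C. Tran. Stochastic analysis of emergence of evolutionary cyclic behavior in population dynamics with transfer. *Ann. Appl. Probab.* 31 (2021).
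16. T. Britton, P. Trapman. Stochastic epidemics in growing populations. *Bull. Math. Biol.* 76 (2014).
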